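# How Much Does Offline Domain Randomization Randomize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization relies on the real system being among the simulators used for training. Offline domain randomization (ODR) learns the training distribution, a Gaussian over $d$ simulator parameters, by maximum likelihood. Fickinger, Bendahi and Russell proved that this Gaussian converges to a point mass at the true parameter. We ask whether its support contains that parameter along the way, and find that it rarely does.

For simulators that are affine in their parameters and have known Gaussian noise, we prove two sharp large-sample bounds that do not depend on the data distribution. First, the fitted covariance has expected rank at most $d/2$. Second, when the covariance is identifiable, the support contains the true parameter with probability at most that of a $d\times d$ GOE matrix being positive definite. This is about $1.4\times10^{-4}$ for five parameters and decays as $3^{-(1+o(1))d^2/4}$. The second bound follows from a Blaschke–Santaló inequality for the positive semidefinite cone, which we prove. Both bounds extend to smooth nonlinear simulators in the low-noise limit. In a tracking task, they imply a sim-to-real gap linear in the horizon, where randomization without any data has a logarithmic gap.

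## 1 Introduction

Reinforcement learning policies are often trained in simulation because experiments on hardware are costly. The physical parameters of the simulator are uncertain, so *domain randomization* (DR) draws new ones for each episode (Tobin et al., 2017). A policy with memory can then learn to recognize its environment and adapt. The guarantees for this mechanism assume that the real system lies in the support of the training distribution (Chen et al., 2022).

*Offline domain randomization* learns that distribution from logged transitions (Tiboni et al., 2023). Fickinger, Bendahi and Russell (2025) formulate it as maximum likelihood over Gaussians $\mathcal N(\mu,\Sigma)$ and prove that $(\hat\mu_N,\hat\Sigma_N)\to(\xi^\star,0)$, where $\xi^\star$ is the true parameter. They deduce that ODR is *informative*: every fixed ball around $\xi^\star$ eventually receives most of the mass.

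The limit $\Sigma=0$ is the apex of the positive semidefinite cone, and the estimator may approach it through singular matrices. The training simulators then fill a proper affine subspace, which need not pass through $\xi^\star$. This raises two questions: (i) in how many directions does ODR randomize, and (ii) how often is the real system in the support of what it learns? The answers depend on the simulator and the behavior policy, but both turn out to have sharp universal bounds.

**Our Contributions:**

- **At most half of the directions (Section 4).** Asymptotically, $\mathbb E\operatorname{rank}\hat\Sigma_N\le d/2$. This holds under an acuteness condition that every affine simulator satisfies.
- **The real system is rarely in the support (Section 5).** Under an additional nondegeneracy condition, the limiting probability is at most $p_d=P(\mathrm{GOE}_d\succ0)$. We identify the affine simulators that attain this bound and derive the consequence for the sim-to-real gap.
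- **Scope of the assumptions (Section 6).** We treat nonlinear simulators and unidentifiable covariances, and show that both bounds can fail without acuteness.

## 2 Related Works

**Offline domain randomization.** Tiboni et al. (2023) introduced the likelihood objective, partly because earlier objectives collapse to a point estimate. Fickinger et al. (2025) prove its consistency but do not study the rank or the support of the fit. For linear quadratic control, Fujinami et al. (2025) randomize over a confidence ellipsoid, chosen so that it contains the true system with high probability.

**Likelihood on a boundary.** An estimator at a boundary point behaves like a Gaussian vector projected onto a cone in the Fisher metric (Chernoff, 1954; Self and Liang, 1987; Stram and Lee, 1994). The score for a small mixing variance appears in Chesher (1984). Lemmas 1 and 2 adapt this classical theory to our setting. It describes the limit for a given information matrix, whereas our theorems bound the limit over all information matrices that can arise.

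**Singular covariance estimates.** For affine simulators, ODR fits a random-coefficient regression whose true random effects vanish. Singular fits are well understood in balanced designs, where they reduce to eigenvalue problems (Hill and Thompson, 1978; Anderson et al., 1986). For unbalanced designs they have been documented by simulation (Eager and Roy, 2017). Amelunxen and Bürgisser (2012) compute the relevant measures of the semidefinite cone in the Frobenius metric. Scholten and Blume-Kohout (2018) meet a similar projection in quantum tomography and assume isotropic information to analyze it. To our knowledge, it was not known that the balanced case is extremal among all designs.

**Volume products.** On the positive orthant, the analogue of Theorem 3 is the Blaschke–Santaló inequality for unconditional bodies. Duality inside other cones is studied by Artstein-Avidan et al. (2020) and Boreland et al. (2022). Our proof borrows two ideas: symmetrizing a body together with its dual (Meyer and Pajor, 1990), and applying Prékopa–Leindler in logarithmic coordinates (see Fradelizi and Meyer, 2007). To keep the bodies inside the cone, we symmetrize along curved fibers given by Schur complements.

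## 3 Problem Setup and ODR Formulation

**Simulators.** Write $x=(s,a)$ for a state–action pair. The simulator with parameter $\xi\in\mathbb R^d$ has transitions
$$s'=f_\xi(x)+\sigma w,\qquad w\sim\mathcal N(0,I_n),$$
where $\sigma>0$ is known. Its transition density is $p_\xi(s'\mid x)$. We call the simulator *affine* if $f_\xi(x)=f_0(x)+J(x)\xi$. The dependence on $x$ may be arbitrarily nonlinear.

**Offline domain randomization.** The data are $N$ i.i.d. transitions with $x_i\sim\rho$ and $s_i'\sim p_{\xi^\star}(\cdot\mid x_i)$. For $\phi=(\mu,\Sigma)$, let $P_\phi=\mathcal N(\mu,\Sigma)$ and
$$q_\phi(s'\mid x)=\mathbb E_{\xi\sim P_\phi}\,p_\xi(s'\mid x),\qquad L_N(\phi)=\frac1N\sum_{i=1}^N\log q_\phi(s_i'\mid x_i).$$
ODR returns any measurable maximizer $\hat\phi_N=(\hat\mu_N,\hat\Sigma_N)$ of $L_N$ over a set $\Phi$. The support of the fitted distribution is $\hat\mu_N+\operatorname{range}\hat\Sigma_N$.

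**Sim-to-real gap.** Training on a distribution $\nu$ gives the history-dependent policy $\pi_\nu$ that maximizes the expected $H$-step return when $\xi\sim\nu$ is drawn once per episode. We write $\mathrm{Gap}_H(\pi)$ for the optimal return under $\xi^\star$ minus the return of $\pi$ under $\xi^\star$.

## 4 The Rank of the ODR Estimator

### 4.1 Technical Assumptions

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with inner product $\langle S,S'\rangle=\operatorname{tr}(SS')$. Let $K\subset\mathbb S$ be the positive semidefinite cone.

**Assumption 1 (Regularity).** The map $f$ is jointly measurable and $C^4$ in $\xi$. Its $\xi$-derivatives of orders one to four are bounded, uniformly in $\xi$, by a function $\beta(x)$ with finite moments of all orders.

**Assumption 2 (Search Region).** The set $\Phi\subset\mathbb R^d\times K$ is compact and contains a relative neighborhood of $\phi^\star=(\xi^\star,0)$.

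The search region of Fickinger et al. qualifies whenever $\xi^\star$ is interior to the set of allowed means. Let $J=J(x)\in\mathbb R^{n\times d}$ be the Jacobian of $f_\xi(x)$ at $\xi^\star$.

**Assumption 3 (Identifiability).** If $f_\xi=f_{\xi^\star}$ holds $\rho$-almost everywhere, then $\xi=\xi^\star$. The matrix $\mathbb E[J^\top J]$ is invertible.

A linear change of parameters preserves ranks and membership in the support, so we take $\mathbb E[J^\top J]=I_d$ throughout.

### 4.2 Notation and the Acuteness Condition

For $S\in\mathbb S$, let $\nabla^2f[S]=\sum_{j,k}S_{jk}\,\partial_j\partial_kf_{\xi^\star}$. Split it into a tangential and a normal part:
$$\Gamma S=\mathbb E\big[J^\top\nabla^2f[S]\big],\qquad \mathrm{II}(S)=\nabla^2f[S]-J\,\Gamma S .$$
Thus $\mathrm{II}$ is the second fundamental form of the family $\{f_\xi\}$ in $L^2(\rho;\mathbb R^n)$. The information that the data carry about $\Sigma$ is the positive semidefinite operator $\mathcal T$ on $\mathbb S$ defined by
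$$\langle S,\mathcal TS'\rangle=\mathbb E\operatorname{tr}(JSJ^\top JS'J^\top)+\frac{\sigma^2}{2}\,\mathbb E\langle\mathrm{II}(S),\mathrm{II}(S')\rangle. \tag{1}$$
Since $\mathbb E\operatorname{tr}(JSJ^\top)=\operatorname{tr}S$, the Cauchy–Schwarz inequality gives
$$\langle S,\mathcal TS\rangle\ge\frac{(\operatorname{tr}S)^2}{n}\ \text{ on }\mathbb S,\qquad\text{and hence}\qquad\langle S,\mathcal TS\rangle\ge\frac{\|S\|^2}{n}\ \text{ on }K. \tag{2}$$

**Assumption 4 (Acuteness).** For all $u,v\in\mathbb R^d$, we have $\langle uu^\top,\mathcal T(vv^\top)\rangle\ge0$. Equivalently, $\mathcal TK\subset K$.

This holds for every affine simulator and every $\rho$. Indeed, in that case $\mathcal TS=\mathbb E[MSM]$ with $M=J^\top J$.

### 4.3 Main Theorem

**Theorem 1 (At Most Half of the Directions).** *Under Assumptions 1–4,*
$$\limsup_{N\to\infty}\ \mathbb E\operatorname{rank}\hat\Sigma_N\le\frac d2 .$$
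*For the simulator $f_\xi(x)=f_0(x)+\xi$, the expected rank converges to $d/2$.*

The proof uses the optimality conditions of the fit. The first lemma describes their limiting form.

**Lemma 1.** *For every $G\in\mathbb S$, the system*
$$G=\mathcal TS-Z,\qquad S,Z\in K,\qquad ZS=0 \tag{3}$$
*has a solution. The matrix $Z=Z(G)$ is unique. It is jointly continuous in $(G,\mathcal T)$ over positive semidefinite operators satisfying (2).*

From now on, $G\sim\mathcal N(0,\mathcal T)$ and $\zeta\sim\mathcal N(0,I_d)$ are independent, and $R=\dim\ker Z(G)$. Rescale the estimator as
$$S_N=\frac{\sqrt N}{\sqrt2\,\sigma^2}\,\hat\Sigma_N,\qquad h_N=\frac{\sqrt N}{\sigma}(\hat\mu_N-\xi^\star).$$

**Lemma 2.** *Under Assumptions 1–3, there are random variables $(\zeta_N,G_N)\Rightarrow(\zeta,G)$ such that $h_N=\zeta_N-\frac{\sigma}{\sqrt2}\Gamma S_N$ and, with probability tending to one, $(S_N,Z(G_N))$ solves (3) for $G_N$.*

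Both lemmas are proved in Appendix B. Neither requires $\mathcal T$ to be invertible.

*Proof of Theorem 1.* The relation $Z(G_N)S_N=0$ gives $\operatorname{rank}\hat\Sigma_N\le\dim\ker Z(G_N)$. Nullity is bounded and upper semicontinuous, so
$$\limsup_N\mathbb E\operatorname{rank}\hat\Sigma_N\le\mathbb ER. \tag{4}$$

Let $(S,Z)$ solve (3) for $G$. For $v\in\ker Z$, acuteness gives $v^\top Gv=v^\top(\mathcal TS)v\ge0$. Hence $G$ has at least $R$ nonnegative eigenvalues.

By (2), every element of $\ker\mathcal T$ is traceless. So $I_d$ lies in $\operatorname{range}\mathcal T$, which is the support of $G$. The determinant is therefore a nonzero polynomial on this subspace, and $G$ is almost surely invertible. Since $G$ and $-G$ have the same law, $G$ has $d/2$ positive eigenvalues on average. Thus $\mathbb ER\le d/2$.

If $f_\xi=f_0+\xi$, then $\mathcal T$ is the identity and $S_N$ converges in law to the positive part of $G$. Lower semicontinuity of the rank gives the matching lower bound. ∎

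## 5 The Support of the ODR Estimator

Theorem 1 still allows the fit to have full rank half of the time. We now show that the actual probability is much smaller.

### 5.1 Additional Assumption

**Assumption 5 (Nondegeneracy).** The operator $\mathcal T$ is invertible.

For an affine simulator, $q_\phi(\cdot\mid x)=\mathcal N(f_\mu(x),\,\sigma^2I+J\Sigma J^\top)$. Assumption 5 then says exactly that different covariances give different mixture kernels.

### 5.2 Main Result

Let $W$ be a standard Gaussian vector in $\mathbb S$, that is, a GOE matrix, and let $p_d=P(W\succ0)$.

**Theorem 2 (Probability of Containing the Real System).** *Under Assumptions 1–5, the following limit exists and satisfies*
$$\lim_{N\to\infty}P\big(\xi^\star\in\operatorname{supp}P_{\hat\phi_N}\big)\le p_d .$$
*For an affine simulator, equality holds if and only if $J(x)^\top J(x)$ is a multiple of $I_d$ for almost every $x$.*

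The best case is therefore the one in which each transition is equally informative about all directions. The first values of $p_d$ are known exactly (Bhargava et al., 2016) and are approximately:

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $p_d$ | 0.5 | 0.146 | 0.025 | 0.0025 | 0.00014 |

For large $d$, $p_d=3^{-(1+o(1))d^2/4}$ (Dean and Majumdar, 2006; see Ben Arous and Guionnet, 1997, for the underlying large deviation principle).

The proof has two ingredients. The first concerns the distance
$$\Delta_N=\operatorname{dist}\big(\xi^\star,\operatorname{supp}P_{\hat\phi_N}\big).$$
Write $\chi^2_{d-R}$ for a variable that, given $R$, is chi-squared with $d-R$ degrees of freedom, with $\chi_0^2=0$.

**Lemma 3.** *Suppose Assumptions 1–3 hold, and that the simulator is affine or $\mathcal T$ is invertible. For every $t\ge0$,*
$$\liminf_N P\big(N\Delta_N^2/\sigma^2>t\big)\ge P\big(\chi^2_{d-R}>t\big).$$
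*In particular, $\limsup_NP(\Delta_N=0)\le P(R=d)=P(G\in\mathcal TK)$. If $\mathcal T$ is invertible, then $P(\Delta_N=0)\to P(G\in\mathcal TK)$.*

The second ingredient is the main geometric result. Let $\operatorname{vol}$ be Lebesgue measure on $\mathbb S$ and let $\mathbb B$ be the unit ball of $\mathbb S$.

**Theorem 3 (Blaschke–Santaló Inequality for the Semidefinite Cone).** *Let $A,B\subset K$ be measurable sets with $\operatorname{tr}(XY)\le1$ for all $X\in A$ and $Y\in B$. Then*
$$\operatorname{vol}(A)\operatorname{vol}(B)\le\operatorname{vol}(K\cap\mathbb B)^2 .$$

Equality holds for $A=B=K\cap\mathbb B$. To prove the inequality, we parametrize $X$ and $Y$ by opposite Schur complements. The pairing then depends on two vector coordinates $u,v$ only through an even convex function of $u+v$. Both sets can be symmetrized in these coordinates without losing volume or violating the constraint. This produces an extremal set invariant under orthogonal conjugation, and reduces the problem to eigenvalues. Appendix C contains the complete proofs of Lemma 3 and Theorem 3.

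*Proof of Theorem 2.* Set
$$A=\{S\in K:\langle S,\mathcal TS\rangle\le1\},\qquad B=\mathcal TA.$$
Acuteness gives $B\subset K$. Cauchy–Schwarz gives $\langle S,\mathcal TS'\rangle\le1$ for $S,S'\in A$. So Theorem 3 applies to this pair.

Write $G=\mathcal T^{1/2}W$. The standard Gaussian measure of a cone is the fraction of the unit ball that it occupies, and $\mathcal T^{1/2}K\cap\mathbb B=\mathcal T^{1/2}A$. By Lemma 3, the limit equals
$$P\big(W\in\mathcal T^{1/2}K\big)=\frac{\sqrt{\det\mathcal T}\,\operatorname{vol}(A)}{\operatorname{vol}(\mathbb B)}=\frac{\sqrt{\operatorname{vol}(A)\operatorname{vol}(B)}}{\operatorname{vol}(\mathbb B)}\le\frac{\operatorname{vol}(K\cap\mathbb B)}{\operatorname{vol}(\mathbb B)}=p_d .$$

Suppose equality holds. The convex body $B^\downarrow=(B-K)\cap K$ contains $B$ and still pairs with $A$ to at most one. By Theorem 3 it has the same volume as $B$, so it equals $B$. Since $B$ contains a positive definite matrix, $B^\downarrow$ contains a relative neighborhood of $0$ in $K$. As $B\subset\mathcal TK$, we get $\mathcal TK=K$.

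Thus $\mathcal T$ maps extreme rays of $K$ to extreme rays. For an affine simulator, $\mathbb E[(Mu)(Mu)^\top]$ then has rank one for each $u\ne0$. So $Mu$ lies almost surely on a fixed line, which must contain $\mathbb E[Mu]=u$. Applying this to the coordinate vectors and their sum shows that $M$ is almost surely scalar. Conversely, if $M$ is scalar, then $\mathcal T$ is a multiple of the identity and equality holds. ∎

### 5.3 Consequences for Informativeness and the Sim-to-Real Gap

Informativeness concerns balls of fixed radius. Letting $t\downarrow0$ in Lemma 3 shows what happens at smaller scales. Under Assumptions 1–5, if $\epsilon_N=o(N^{-1/2})$, then with probability at least $1-p_d-o(1)$ the ball $\mathrm B(\xi^\star,\epsilon_N)$ receives no mass at all. Yet the fitted standard deviations live on the much larger scale $N^{-1/4}$.

To measure the cost of the missing directions, consider a *tracking task*. The state is $(c,y)$, where the context $c$ is redrawn independently at each step from the same law as in the data. The action $a\in\mathbb R^n$ should cancel an unknown force:
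$$y'=J(c)\xi-a+\sigma w .$$
The return is $-\sum_{t=1}^H\|y_{t+1}\|^2$. As before, $J$ has finite moments and $\mathbb E[J^\top J]=I_d$. The next context does not depend on $\xi$ and plays no role in the fit, so this is an affine simulator.

**Theorem 4 (Long-Horizon Gap).** *In the tracking task, let $\nu$ be any Gaussian, possibly degenerate, and let $\Delta=\operatorname{dist}(\xi^\star,\operatorname{supp}\nu)$. There is a finite $C_\nu$, independent of $H$, such that*
$$H\Delta^2\le\mathrm{Gap}_H(\pi_\nu)\le H\Delta^2+C_\nu(1+\log H).$$
*Under Assumption 2, the long-run gap per step of ODR, $g_N=\lim_{H\to\infty}\mathrm{Gap}_H(\pi_{P_{\hat\phi_N}})/H$, satisfies*
$$\liminf_N N\,\mathbb E g_N\ge\sigma^2d/2 .$$
*If Assumption 5 also holds, then $\lim_NP(g_N>0)\ge1-p_d$.*

The proof is in Appendix C. The theorem gives two comparisons.

- **Randomization without data.** Any fixed nondegenerate Gaussian has gap $O(\log H)$. It therefore beats ODR at long enough horizons, with probability at least $1-p_d-o(1)$.
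- **System identification.** Training on the least squares estimate $\hat\xi$ gives a gap per step of $\|\hat\xi-\xi^\star\|^2$. Multiplied by $N$, this converges in law to $\sigma^2\chi^2_d$, whose mean is $\sigma^2d$. In this sense, the learned covariance is worth at most a doubling of the dataset.

Adding any positive multiple of the identity to $\hat\Sigma_N$ restores the logarithmic gap. This supports safeguards against variance collapse, such as the entropy bonus proposed in the first version of Fickinger et al. (2025).

## 6 Assumptions: Scope, Failures, and Extensions

The results of this section are proved in Appendix D. Assumptions 1–3 remain in force.

### 6.1 The Acuteness Assumption

Many nonlinear simulators are acute.

**Lemma 4 (Sufficient Conditions).** *Each of the following implies Assumption 4.*

1. *The simulator has the form $f_\xi(x)=f_0(x)+\Psi(x)\eta(\xi)$ for a smooth map $\eta:\mathbb R^d\to\mathbb R^d$.*
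2. *The Fisher metric of the family has nonnegative sectional curvature at $\xi^\star$.*
3. *We have $\mathbb E\langle Ju,Jv\rangle^2>0$ for all nonzero $u,v$, and $\sigma$ is small enough.*

Physics engines are often nearly deterministic. In that limit, acuteness need not be assumed.

**Proposition 1 (Low Noise).** *For every fixed $f$ and $\rho$,*
$$\limsup_{\sigma\to0}\ \limsup_{N\to\infty}\ \mathbb E\operatorname{rank}\hat\Sigma_N\le d/2 .$$
*If $\mathcal T_0:S\mapsto\mathbb E[MSM]$ is invertible, then also $\lim_{\sigma\to0}\lim_NP(\Delta_N=0)\le p_d$.*

At a fixed noise level, some condition is necessary. Under Assumption 5, Lemma 3 and the symmetry of $G$ always give $\lim_NP(\Delta_N=0)\le1/2$. Without acuteness, this cannot be improved.

**Proposition 2 (Failure Without Acuteness).** *For every $d\ge2$ and $\epsilon>0$, there is a simulator satisfying Assumptions 1–3 and 5 for which*
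$$\lim_NP(\Delta_N=0)>\tfrac12-\epsilon,\qquad \liminf_N\mathbb E\operatorname{rank}\hat\Sigma_N>\tfrac{d+1}2-\epsilon .$$

### 6.2 The Nondegeneracy Assumption

If $\mathcal T$ is singular, the likelihood may have many maximizers. Containment remains exponentially unlikely, however the ties are broken.

**Proposition 3 (Unidentifiable Covariance).** *For an affine simulator, let $m=\operatorname{rank}\mathcal T$. Then $m\ge d$ and*
$$\limsup_NP(\Delta_N=0)\le2^{-m/2}.$$

For example, take a linear system $s'=\Theta x+\sigma w$, where $x\in\mathbb R^k$ has a density and all $d=nk$ entries of $\Theta$ are unknown. Before normalization, the range of $\mathcal T$ is spanned by the matrices $xx^\top\otimes C$ with $C$ symmetric. Hence $m=\binom{k+1}2\binom{n+1}2\ge d^2/4$, and the probability is asymptotically at most $2^{-d^2/8}$. We do not claim that Proposition 3 is sharp.

## 7 Conclusion

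ODR can be consistent while almost always excluding the real system from its training distribution. For acute simulators, it randomizes at most half of the parameter directions on average. Under nondegeneracy, it contains the real system with probability at most $p_d$. Both bounds are attained, and the omitted directions can produce a gap linear in the horizon.

These results are asymptotic in $N$ for fixed $d$. They concern a well-specified simulator with known Gaussian noise and a full covariance matrix. One question remains open: under Assumptions 1–5, is the limiting rank stochastically dominated by the number of positive eigenvalues of a GOE matrix? Theorems 1 and 2 establish this comparison for the mean and for the probability of full rank.

## A Additional Preliminaries

We use the following standard results. For the three on convexity, see Schneider (2014).

**Uniform law of large numbers** (Newey and McFadden, 1994, Lemma 2.4 and Theorem 2.1). Let $g(X,\phi)$ be continuous in $\phi$ on a compact set and dominated by an integrable function of $X$. Then its i.i.d. averages converge uniformly in probability to its mean, which is continuous. If the mean has a unique maximizer, the maximizers of the averages converge to it in probability.

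**Blaschke selection.** The nonempty compact convex subsets of a compact convex set form a compact space in the Hausdorff metric. The integral of a fixed continuous function over such a subset is continuous on this space.

**Brunn–Minkowski.** A nonempty compact convex set $U$ satisfies $\operatorname{vol}(\frac12(U-U))\ge\operatorname{vol}(U)$. If equality holds and the volume is positive, then $U$ is a translate of $\frac12(U-U)$.

**Prékopa–Leindler.** If nonnegative measurable functions satisfy $F_3(\frac{y+y'}2)^2\ge F_1(y)F_2(y')$ for all $y,y'$, then $(\int F_3)^2\ge\int F_1\int F_2$.

**Weyl's integration formula.** If a measurable set $E\subset K$ is invariant under orthogonal conjugation, then
$$\operatorname{vol}(E)=c_d\int_{\lambda_1>\dots>\lambda_d>0}\mathbf 1_E(\operatorname{diag}\lambda)\prod_{i<j}(\lambda_i-\lambda_j)\,d\lambda,$$
where $c_d$ depends only on $d$.

## B Omitted Proofs in Section 4

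*Proof of Lemma 1.* By (2), the function $\langle G,S\rangle-\frac12\langle S,\mathcal TS\rangle$ attains its maximum on $K$. At a maximizer, $Z=\mathcal TS-G$ belongs to $K$ and $\langle Z,S\rangle=0$. For positive semidefinite matrices, this means $ZS=0$.

For two solutions,
$$\langle S-S',\mathcal T(S-S')\rangle=\langle S-S',Z-Z'\rangle=-\langle S,Z'\rangle-\langle S',Z\rangle\le0 .$$
Hence $Z-Z'=\mathcal T(S-S')=0$.

Every solution satisfies $\|S\|^2/n\le\langle S,\mathcal TS\rangle=\langle S,G\rangle$, so $\|S\|\le n\|G\|$. Along a convergent sequence of pairs $(G,\mathcal T)$, the solutions are therefore bounded, and each limit point solves the limiting system. Uniqueness of $Z$ gives continuity. ∎

*Proof of Lemma 2.*

**Step 1: Smoothness and domination.** Write $r=(s'-f_\xi(x))/\sigma$, so that $p_\xi=c_0e^{-\|r\|^2/2}$. For $|\alpha|\le4$, Assumption 1 gives
$$|\partial_\xi^\alpha p_\xi|\le C(1+\beta)^4(1+\|r\|)^4p_\xi .$$
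In particular, these derivatives are bounded and continuous in $\xi$.

Let $\mathbb E_\phi$ denote expectation over $\xi\sim P_\phi$. For $\Sigma\succ0$, Gaussian integration by parts gives $\nabla_\mu\mathbb E_\phi g=\mathbb E_\phi\nabla g$ and $\nabla_\Sigma\mathbb E_\phi g=\frac12\mathbb E_\phi\nabla^2g$. The right sides extend continuously to singular $\Sigma$. Applying these identities twice shows that $q_\phi$ is $C^2$ on $\mathbb R^d\times K$, up to the boundary.

The density $p_\xi$ decreases with $\|r\|$, so Chebyshev's association inequality gives
$$\mathbb E_\phi\big[(1+\|r\|)^4p_\xi\big]\le q_\phi\,\mathbb E_\phi(1+\|r\|)^4 .$$
Jensen's inequality gives $-\frac12\mathbb E_\phi\|r\|^2\le\log(q_\phi/c_0)\le0$. Finally, $\|r\|\le\|w\|+C\beta\|\xi-\xi^\star\|$.

On compact sets of $\phi$, the function $\log q_\phi$ and its first two derivatives are thus bounded by a polynomial in $\beta$ and $\|w\|$. The uniform law of large numbers applies to each of them.

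**Step 2: Consistency.** The population log-likelihood is maximal exactly when $q_\phi(\cdot\mid x)=p_{\xi^\star}(\cdot\mid x)$ for almost every $x$. Take characteristic functions and divide by that of the noise. This shows that, for almost every $x$, we have $f_\xi(x)=f_{\xi^\star}(x)$ for $P_\phi$-almost every $\xi$. By Fubini's theorem and Assumption 3, $\phi=\phi^\star$. Hence $\hat\phi_N\to\phi^\star$ in probability.

**Step 3: The score.** Use coordinates $\psi=(\theta,S)\in\mathbb R^d\times K$ defined by
$$\Sigma=\sqrt2\,\sigma^2S,\qquad\mu=\xi^\star+\sigma\theta-\tfrac{\sigma^2}{\sqrt2}\Gamma S .$$
By the identities of Step 1, the derivative of $\log q_\phi$ at $\psi=0$ in the direction $(\theta,S)$ is
$$\langle w,J\theta\rangle+\tfrac1{\sqrt2}\langle JSJ^\top,ww^\top-I_n\rangle+\tfrac\sigma{\sqrt2}\langle w,\mathrm{II}(S)\rangle .$$
These three terms are centered. They are uncorrelated, because odd Gaussian moments vanish and $\mathbb E[J^\top\mathrm{II}(S)]=0$. The total variance is $\|\theta\|^2+\langle S,\mathcal TS\rangle$. The central limit theorem gives
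$$\sqrt N\,\nabla L_N(0)\Rightarrow(\zeta,G).$$

The second derivatives of $q_\phi$ at $\psi=0$ are linear combinations of the $\partial^\alpha p_{\xi^\star}$ with $2\le|\alpha|\le4$, and these integrate to zero over $s'$. The expected Hessian of $\log q_\phi$ at $0$ is therefore $-\mathcal I$, where $\mathcal I=I_d\oplus\mathcal T$. By Steps 1 and 2, $\nabla^2L_N=-\mathcal I+o_P(1)$ uniformly on the segment from $0$ to $\hat\psi=(\hat\theta,\hat S)$.

**Step 4: Rate and optimality conditions.** Taylor's formula and (2) give
$$0\le L_N(\hat\psi)-L_N(0)\le O_P(N^{-1/2})\|\hat\psi\|-\Big(\frac1{2n}-o_P(1)\Big)\|\hat\psi\|^2 .$$
So $\hat\psi=O_P(N^{-1/2})$, and consequently
$$\sqrt N\,\nabla L_N(\hat\psi)=\sqrt N\,\nabla L_N(0)-\mathcal I\sqrt N\hat\psi+o_P(1). \tag{5}$$

Note that $S_N=\sqrt N\hat S$. Define
$$\zeta_N=\sqrt N\hat\theta,\qquad Z_N=-\sqrt N\,\nabla_SL_N(\hat\psi),\qquad G_N=\mathcal TS_N-Z_N .$$
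With probability tending to one, Assumption 2 makes $\hat\psi$ a local maximizer over $\mathbb R^d\times K$. On that event, $\nabla_\theta L_N(\hat\psi)=0$, $Z_N\in K$ and $\langle Z_N,S_N\rangle=0$. Thus $(S_N,Z_N)$ solves (3) for $G_N$.

By (5), $(\zeta_N,G_N)=\sqrt N\,\nabla L_N(0)+o_P(1)$. The formula for $h_N$ follows from the change of coordinates. ∎

## C Omitted Proofs in Section 5

### C.1 Distance to the Support

*Proof of Lemma 3.* In the affine case, $\Gamma=0$. In the invertible case, the solution $S=\mathcal T^{-1}(G+Z(G))$ is continuous in $G$. In both cases, Lemmas 1 and 2 give $(Z(G_N),h_N)\Rightarrow(Z(G),h)$, where $h$ equals $\zeta$ plus a function of $G$.

Let $F(Z,h)$ be the squared norm of the projection of $h$ onto $\operatorname{range}Z$. It is lower semicontinuous, since
$$F(Z,h)=\sup_{y\in\mathbb R^d}\big(2\langle Zy,h\rangle-\|Zy\|^2\big).$$
The quantity $N\Delta_N^2/\sigma^2$ is the squared norm of the projection of $h_N$ onto $\ker S_N$. With probability tending to one, this kernel contains $\operatorname{range}Z(G_N)$, and then
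$$N\Delta_N^2/\sigma^2\ge F(Z(G_N),h_N).$$

Given $G$, the variable $F(Z(G),h)$ is noncentral chi-squared with $d-R$ degrees of freedom, so it stochastically dominates the central one. The portmanteau theorem for the open set $\{F>t\}$ proves the first claim. The second is the case $t=0$, because $Z(G)=0$ exactly when $G\in\mathcal TK$.

Now let $\mathcal T$ be invertible. On the event of Lemma 2, if $\mathcal T^{-1}G_N\succ0$, then uniqueness gives $S_N=\mathcal T^{-1}G_N\succ0$, and so $\Delta_N=0$. The boundary of $\mathcal TK$ has Gaussian measure zero, which gives the matching lower bound. ∎

### C.2 The Volume Inequality

*Proof of Theorem 3.* Call a pair of subsets of $K$ *admissible* if $\operatorname{tr}(XY)\le1$ for all $X$ in the first and $Y$ in the second. Taking closed convex hulls preserves admissibility. By monotone convergence, we may assume that both sets have positive volume and lie in
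$$K_\ell=\{X\in K:\operatorname{tr}X\le\ell\}$$
for some finite $\ell$.

**Step 1: An extremal pair.** By Blaschke selection, the admissible pairs of nonempty compact convex subsets of $K_\ell$ form a compact space. Choose $(A,B)$ in this space to maximize $\operatorname{vol}(A)\operatorname{vol}(B)$ and, among the maximizers, to minimize $\int_A\operatorname{tr}X\,dX$. It suffices to prove the inequality for this pair.

The set $(A-K)\cap K$ is compact and convex. It contains $A$, lies in $K_\ell$, and is admissible with $B$. By maximality it has the same volume as $A$, so it equals $A$. The same argument applies to $B$. Thus both sets are *downward closed*: if $0\preceq X'\preceq X$ and $X$ belongs to the set, then so does $X'$.

If $d=1$, go directly to Step 5.

**Step 2: Opposite Schur coordinates.** Fix a unit vector $e$ and write matrices in blocks according to $\mathbb R^d=\mathbb Re\oplus e^\perp$. For scalars $a,b>0$, positive definite matrices $C,D$ of size $d-1$, and vectors $u,v\in\mathbb R^{d-1}$, set
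$$X(a,C,u)=\begin{pmatrix}a&au^\top\\au&C+auu^\top\end{pmatrix},\qquad Y(b,D,v)=\begin{pmatrix}b+v^\top Dv&v^\top D\\Dv&D\end{pmatrix}.$$
Each map is a diffeomorphism onto the interior of $K$. Up to constant factors, their Jacobians are $a^{d-1}$ and $\det D$, which do not depend on $u$ or $v$. Direct computation gives
$$\operatorname{tr}(XY)=ab+\operatorname{tr}(CD)+a\,(u+v)^\top D(u+v), \tag{6}$$
$$\operatorname{tr}X=a+\operatorname{tr}C+a\|u\|^2,\qquad\operatorname{tr}Y=b+\operatorname{tr}D+v^\top Dv. \tag{7}$$

Consider the fibers
$$U_{a,C}=\{u:X(a,C,u)\in A\},\qquad V_{b,D}=\{v:Y(b,D,v)\in B\}.$$
They are closed, and bounded by (7). The maps $u\mapsto X(a,C,u)$ and $v\mapsto Y(b,D,v)$ are convex in the semidefinite order. Since $A$ and $B$ are convex and downward closed, the fibers are convex.

**Step 3: Symmetrization.** Replace every nonempty fiber $U$ by $U'=\frac12(U-U)$ and every nonempty fiber $V$ by $V'=\frac12(V-V)$. This defines $\sigma$-compact sets $A',B'\subset K$. The expressions in (7) are even and convex in $u$ and $v$, so $A',B'\subset K_\ell$.

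To check admissibility, take $u=\frac12(u_1-u_2)$ and $v=\frac12(v_1-v_2)$, with $u_i\in U_{a,C}$ and $v_i\in V_{b,D}$. Then
$$u+v=\tfrac12\big((u_1+v_1)-(u_2+v_2)\big).$$
The right side of (6) is even and convex in $u+v$. It is at most one at both points $u_i+v_i$, so it is at most one at $u+v$. Hence $(A',B')$ is admissible.

Let $A'',B''$ be the closed convex hulls of $A',B'$. They form an admissible pair in $K_\ell$. Brunn–Minkowski on each fiber and Fubini's theorem give
$$\operatorname{vol}(A'')\ge\operatorname{vol}(A')\ge\operatorname{vol}(A),\qquad\operatorname{vol}(B'')\ge\operatorname{vol}(B')\ge\operatorname{vol}(B).$$
By maximality, all four inequalities are equalities. In particular, $(A'',B'')$ is another maximizer.

**Step 4: Orthogonal invariance.** For almost every $(a,C)$, the fibers $U$ and $U'$ have equal volume. When this volume is positive, the equality case of Brunn–Minkowski gives $U=U'+z$, where $z=z(a,C)$ is the centroid of $U$. Since $U'$ is symmetric,
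$$\int_U\|u\|^2du=\int_{U'}\|u\|^2du+\|z\|^2\operatorname{vol}(U).$$
Set $z=0$ on fibers of volume zero. The set $A''\setminus A'$ is null, so (7) gives
$$\int_A\operatorname{tr}X\,dX-\int_{A''}\operatorname{tr}X\,dX=\text{const}\cdot\int a^d\,\|z(a,C)\|^2\operatorname{vol}(U_{a,C})\,da\,dC,$$
with a positive constant.

The left side is at most zero by the choice of $A$. Hence $z=0$ almost everywhere, and $A$ agrees with $A'$ up to a null set. The set $A'$ is invariant under $u\mapsto-u$, which is conjugation by the reflection $I-2ee^\top$. Two convex bodies that agree up to a null set are equal, so $A$ has the same invariance.

The pair $(A,B)$ was chosen before $e$, and reflections generate the orthogonal group. Therefore $A$ is invariant under every orthogonal conjugation.

**Step 5: Reduction to eigenvalues.** Replace $B$ by the union of its orthogonal conjugates. This set is compact and contains $B$. It remains admissible with $A$, because $A$ is invariant.

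For $t\in\mathbb R^d$, let $E(t)=\operatorname{diag}(e^{t_1},\dots,e^{t_d})$. By Weyl's formula, an invariant set $Q\subset K$ has volume $c_d\int\mathbf 1_Q(E(t))\,\omega(t)\,dt$, where
$$\omega(t)=\mathbf 1\{t_1>\dots>t_d\}\;e^{\sum_it_i}\prod_{i<j}(e^{t_i}-e^{t_j}).$$
This weight is log-concave, because
$$\log(e^{t_i}-e^{t_j})=t_i+\log\big(1-e^{-(t_i-t_j)}\big)$$
is concave on $\{t_i>t_j\}$.

If $E(t)\in A$ and $E(t')\in B$, then
$$\big\|E\big(\tfrac{t+t'}2\big)\big\|^2=\operatorname{tr}\big(E(t)E(t')\big)\le1 .$$
Apply Prékopa–Leindler to the three functions $\mathbf 1_Q(E(t))\,\omega(t)$ with $Q=A$, $Q=B$ and $Q=K\cap\mathbb B$. It gives $\operatorname{vol}(A)\operatorname{vol}(B)\le\operatorname{vol}(K\cap\mathbb B)^2$. ∎

### C.3 The Tracking Task

*Proof of Theorem 4.* Write $J_t=J(c_t)$. Whatever its action, the agent observes $y_{t+1}+a_t=J_t\xi+\sigma w_t$. Actions therefore do not affect what it learns about $\xi$. The optimal policy under $\nu$ plays $a_t=J_tm_{t-1}$, where $m_t$ is the posterior mean after $t$ transitions.

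This action is unique almost surely under the training law. The noise has a positive density, so it is also determined almost surely in the real system. The real optimal action is $J_t\xi^\star$, and $c_t$ is independent of the past. Hence
$$\mathrm{Gap}_H(\pi_\nu)=\sum_{t=0}^{H-1}\mathbb E\|m_t-\xi^\star\|^2 .$$

If $\nu$ is a point mass, this equals $H\Delta^2$. Otherwise, let $\bar\xi$ be the projection of $\xi^\star$ onto $\operatorname{supp}\nu$. Write the support as $\{\bar\xi+Uz\}$, where $U$ has orthonormal columns. Under $\nu$, we have $z\sim\mathcal N(z_0,\Lambda)$ with $\Lambda\succ0$. Then $m_t=\bar\xi+Uz_t$ and
$$\|m_t-\xi^\star\|^2=\Delta^2+\|z_t\|^2 .$$
This proves the lower bound.

In the real system, $z_t=Q_t^{-1}b_t$, where
$$Q_t=\sigma^2\Lambda^{-1}+\sum_{i\le t}U^\top J_i^\top J_iU,\qquad b_t=\sigma^2\Lambda^{-1}z_0+\sum_{i\le t}U^\top J_i^\top\big(J_i(\xi^\star-\bar\xi)+\sigma w_i\big).$$
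The summands of $b_t$ are i.i.d., and they are centered because $U^\top(\xi^\star-\bar\xi)=0$. So $\mathbb E\|b_t\|^4=O(t^2)$.

The summands of $Q_t$ have mean $I$. An eighth-moment bound shows that $Q_t\succeq\frac t2I$ outside an event of probability $O(t^{-4})$. On that event we use $Q_t\succeq\sigma^2\Lambda^{-1}$ and Cauchy–Schwarz. Together these give
$$\mathbb E\|z_t\|^2\le\frac4{t^2}\,O(t)+O\big(\sqrt{t^2\cdot t^{-4}}\big)=O(1/t).$$
Summing over $t$ proves the upper bound.

It follows that $g_N=\Delta_N^2$. Integrating the inequality of Lemma 3 over $t$ and applying Fatou's lemma gives
$$\liminf_NN\,\mathbb Eg_N\ge\sigma^2(d-\mathbb ER)\ge\sigma^2d/2 .$$
The last claim is Theorem 2. ∎

## D Omitted Proofs in Section 6

*Proof of Lemma 4.* By (1),
$$\langle uu^\top,\mathcal T(vv^\top)\rangle=\mathbb E\langle Ju,Jv\rangle^2+\frac{\sigma^2}2\,\mathbb E\langle\mathrm{II}(uu^\top),\mathrm{II}(vv^\top)\rangle .$$

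In case 1, Assumption 3 makes the Jacobian of $\eta$ invertible at $\xi^\star$. Every second derivative of $f$ is then $J$ times a constant vector, so $\mathrm{II}=0$.

In case 2, the Fisher metric is a constant multiple of the metric induced from $L^2(\rho;\mathbb R^n)$. Let $\mathrm{Rm}$ be the curvature tensor of the induced metric. The Gauss equation gives
$$\mathbb E\langle\mathrm{II}(uu^\top),\mathrm{II}(vv^\top)\rangle=\mathrm{Rm}(u,v,v,u)+\mathbb E\big\|\mathrm{II}\big(\tfrac{uv^\top+vu^\top}2\big)\big\|^2\ge0 .$$

In case 3, the first term has a positive minimum over unit vectors $u,v$, and the second is $O(\sigma^2)$ uniformly. ∎

*Proof of Proposition 1.* Write $\mathcal T_\sigma$ for the operator (1). As $\sigma\to0$, it converges to $\mathcal T_0$, which is acute and satisfies (2). Couple the Gaussian matrices by $G_\sigma=\mathcal T_\sigma^{1/2}W$, and let $R_\sigma$ be the corresponding nullities.

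Joint continuity in Lemma 1 gives $\limsup_{\sigma\to0}R_\sigma\le R_0$ pointwise. The argument of Theorem 1 gives $\mathbb ER_0\le d/2$. Inequality (4) does not use acuteness, so the reverse Fatou lemma proves the first claim.

If $\mathcal T_0$ is invertible, so is every $\mathcal T_\sigma$. The limit in Lemma 3 is then $P(\mathcal T_\sigma^{-1/2}W\in K)$. It converges to $P(\mathcal T_0^{-1/2}W\in K)$, which is at most $p_d$ by the proof of Theorem 2. ∎

*Proof of Proposition 2.* Write $S^\circ$ for the traceless part of $S$. Let $\chi$ be a smooth compactly supported function equal to one near $0$. Take $\sigma=1$, $\xi^\star=0$ and
$$f_\xi=\big(\xi,\ \tfrac\kappa2\,\chi(\xi)\,(\xi\xi^\top)^\circ\big)\in\mathbb R^d\oplus\mathbb S .$$
Assumptions 1 and 3 hold, and we take any $\Phi$ satisfying Assumption 2. Here $\mathrm{II}(S)=(0,\kappa S^\circ)$, so $\mathcal TS=S+\frac{\kappa^2}2S^\circ$, which is invertible.

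Let $S$ solve (3) for $G$, and let $\kappa\to\infty$. Then $\mathcal T^{-1}G\Rightarrow gI_d/\sqrt d$ with $g$ standard normal. Hence
$$P(S\succ0)=P(G\in\mathcal TK)\to\tfrac12,$$
and Lemma 3 gives the first claim.

Next, $G/\kappa$ converges in law to an almost surely nonzero traceless matrix, which has a positive eigenvalue. So $P(S=0)=P(G\preceq0)\to0$. For each $\kappa$ we have $S_N\Rightarrow S$, and lower semicontinuity of the rank gives
$$\liminf_N\mathbb E\operatorname{rank}\hat\Sigma_N\ge P(S\ne0)+(d-1)P(S\succ0).$$
The right side tends to $(d+1)/2$. ∎

*Proof of Proposition 3.* The kernel of $\mathcal T$ consists of the matrices $S$ with $JSJ^\top=0$ almost surely. So, for almost every $x$, each row $r^\top$ of $J(x)$ satisfies $rr^\top\in\operatorname{range}\mathcal T$. These rows span $\mathbb R^d$. Choosing $d$ independent ones gives $d$ independent matrices $rr^\top$, so $m\ge d$.

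By Lemma 3, it remains to bound $P(G\in\mathcal TK)$. This is the standard Gaussian measure of the cone $C=\mathcal T^{1/2}K$ in the $m$-dimensional space $\operatorname{range}\mathcal T$. For $y,y'\in C$, acuteness gives $\langle y,y'\rangle\ge0$, and therefore
$$\big\|\tfrac{y-y'}2\big\|^2\le\tfrac14\big(\|y\|^2+\|y'\|^2\big).$$
Apply Prékopa–Leindler to the functions $\mathbf 1_Ce^{-\|y\|^2/2}$, $\mathbf 1_{-C}e^{-\|y\|^2/2}$ and $e^{-\|y\|^2}$. It gives $\int_Ce^{-\|y\|^2/2}\,dy\le\pi^{m/2}$. Dividing by $(2\pi)^{m/2}$ gives the bound $2^{-m/2}$. ∎
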